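\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem*{OpenQ}{Open Question}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{Optimal Normalisation of Short and Long Runs\\ of Bits with Drifting Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far any deterministic procedure can improve on von Neumann normalisation in the model of a quantum random number generator due to Abbott and Calude. The bits are independent, and their unknown bias stays in a known interval $[a,b]\subset(0,1)$ and moves by at most $\delta$ per bit.

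Put $u=\min(a,1-b)$ and allow $N$ input bits on average, where $N\to\infty$ and $\delta\to0$. For short runs, $N=\delta^{-o(1)}$, the least possible error of one output bit is $\delta^{(3u-2u^2+o(1))N}$. For long runs, $N\ge\delta^{-1+o(1)}$, each input bit is worth \emph{less}: the least error is $\delta^{(u+o(1))N}$, for one output bit and equally for $o(N)$ output bits. Taking the parity of von Neumann outputs gives the constant $u(1-u)$. We also determine, asymptotically in $k$ and for every bias in $[a,b]$, the average number of input bits needed for one bit with error $O(\delta^k)$.
\end{abstract}

\section{Introduction}

When a detector warms up or a supply voltage changes, the probability that a quantum random number generator (QRNG) emits a 1 changes too. The raw bits of such a device are therefore normalised before use. A common choice is the procedure of von Neumann~\cite{vN}, which reads the input in pairs and keeps the first bit of each unequal pair. On independent bits of constant bias its output is exactly uniform.

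Abbott and Calude~\cite{AC} asked what remains of this guarantee when the bias drifts. In their model the bits are independent, the bias stays in a fixed interval $[a,b]$, and it changes by at most $\delta$ from one bit to the next. They bounded the distance of $m$ normalised bits from uniform by $O(\delta\sqrt m)$, and compared this with taking parities of blocks. The two methods can be combined: the parity of $k$ von Neumann outputs has error $O(\delta^k)$, and at bias $p$ it uses $k/(p(1-p))$ input bits on average. We know of no better error bound at this cost in the literature, nor of a lower bound for arbitrary procedures in this model.

Earlier work on the cost of un-biasing has other aims. For a constant bias, Hoeffding and Simons~\cite{HS} and Stout and Warren~\cite{SW} reduced the cost of one fair bit, while Elias~\cite{El} and Peres~\cite{Pe} reached the entropy rate. Zhou and Bruck~\cite{ZB} optimised the output rate of procedures with variable input length on imperfect sources. Resilient functions~\cite{CGH} and the correctors of Dichtl~\cite{Di} and Lacharme~\cite{La} make the error a high power of the distance between the bias and $1/2$, but this distance does not tend to zero with $\delta$.

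Our results are as follows. Put $u=\min(a,1-b)$, and let $\rho_m(N,\delta)$ be the least error with which $m$ bits can be produced from $N$ input bits on average. As $N\to\infty$ and $\delta\to0$, with $a<b$ fixed, we prove
\begin{align*}
\rho_1(N,\delta)&=\delta^{(3u-2u^2+o(1))N} &&\text{if } N=\delta^{-o(1)},\\
\rho_m(N,\delta)&=\delta^{(u+o(1))N} &&\text{if } N\ge\delta^{-1+o(1)}\text{ and } m=o(N).
\end{align*}
These are Corollary~\ref{cor:short} and Theorem~\ref{thm:long}. For a bias between $0.45$ and $0.55$ the two constants are $0.945$ and $0.45$, against $0.2475$ for the parity of von Neumann outputs. The optimal constant thus \emph{falls} by a factor $3-2u>2$ when the run becomes long.

For short runs we prove more. The least average cost, at bias $p$, of one bit with error $O(\delta^k)$ is asymptotically
\[
\frac{k}{\min\{p+2a(1-p),\ 1-p+2(1-b)p\}}\qquad(k\to\infty).
\]
One sequence of procedures attains this for all $p\in[a,b]$ at once (Theorem~\ref{thm:short}). Like von Neumann's procedure, they do not need to know $\delta$ and are exactly fair when there is no drift. Unlike his, they use $a$ and $b$.

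All the lower bounds come from one non-asymptotic inequality, which holds for each individual string on which a procedure halts (Theorem~\ref{thm:lower}). The closest earlier result is due to Benjamini, Gurel-Gurevich and Peled~\cite[Theorem~27]{BGP}: if $n$ bits of bias $a\le1/2$ are $k$-wise independent and never all zero, then $k\le2an$. This corresponds to the qualitative form of our inequality for the string $0^n$. We use complex analysis instead, in the spirit of the work of Borwein, Erd\'elyi and K\'os~\cite{BEK} on polynomials with bounded coefficients.

The construction for short runs nearly always outputs the parity of a block of raw bits. On rare blocks it reads further and cancels the error made on the others. It builds on the duality between resilience and polynomials of low degree (see~\cite{BGP,DFT}), and on the idea of successive polynomial corrections from the theory of Bernoulli factories~\cite{KO,NP}.

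Our constructions are asymptotic, and we make no claim about their running time or practical value. For intermediate $N$, and for several output bits in a short run, our upper and lower bounds do not meet.

\section{Notation}

Let $B=\{0,1\}$. A string $x$ has length $|x|$ and contains $\#_0(x)$ zeros and $\#_1(x)$ ones. The \emph{bias} of a bit is the probability that it equals 1. We write $U_m$ for the uniform distribution on $B^m$, and $\Delta$ for total variation distance. Logarithms are natural.

Throughout, $0<a<b<1$ are fixed; in the notation of~\cite{AC}, $a=p_1-\beta$ and $b=p_1+\beta$. We put
\[
u=\min(a,1-b)<\tfrac12,\qquad \kappa(p)=\min\{p+2a(1-p),\ 1-p+2(1-b)p\}.
\]
The function $\kappa$ is 1-Lipschitz and at most 1. For $p\in[a,b]$ both of its terms are at least $u+2u(1-u)$, and this value is attained at an endpoint. Hence
\begin{equation}\label{eq:kappa}
\min_{a\le p\le b}\kappa(p)=3u-2u^2 .
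\end{equation}

We need two classical inequalities for a polynomial $P$ of degree at most $d$ (see~\cite{BE}). Markov's inequality states that $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. Bernstein's bound on ellipses gives, for real $x_1<x_2$ and complex $z$,
\begin{equation}\label{eq:bern}
|P(z)|\le\left(2\,\frac{|z-x_1|+|z-x_2|}{x_2-x_1}\right)^{d}\max_{[x_1,x_2]}|P| .
\end{equation}

\section{The model}

\subsection{Sources and procedures}

We begin with the source of~\cite{AC} and the class of procedures to be compared.

\begin{Definition}
A \emph{$\delta$-source} is a sequence of independent bits with biases $r_1,r_2,\ldots\in[a,b]$ such that $|r_{i+1}-r_i|\le\delta$ for all $i$. If all $r_i$ equal $p$ we speak of the \emph{constant source $p$}.
\end{Definition}

\begin{Definition}
An \emph{$m$-bit procedure} $A$ is a map from a prefix-free set of \emph{halting strings} to $B^m$. It reads the source until it has seen a halting string, whose length we denote by $T$. We require that $T<\infty$ almost surely on the sources considered.

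The \emph{error} $\rho_A(\delta)$ is the supremum, over all $\delta$-sources, of the distance $\Delta$ between the output distribution and $U_m$. The procedure has \emph{order $k$} if $\rho_A(\delta)=O(\delta^k)$ as $\delta\to0$. Finally, $\rho_m(N,\delta)$ is the infimum of $\rho_A(\delta)$ over all $m$-bit procedures with $\E T\le N$ on every $\delta$-source.
\end{Definition}

Procedures need not be computable, and in the definition of $\rho_m(N,\delta)$ they may depend on $\delta$. We measure the length of a run by
\[
\theta=\min\left\{1,\ \frac{\log N}{\log(1/\delta)}\right\}.
\]
Runs are \emph{short} if $\theta\to0$ and \emph{long} if $\theta\to1$.

\begin{Example}\label{ex:vn}
Apply von Neumann's procedure to disjoint pairs of adjacent bits of a $\delta$-source. In each pair the probabilities of 01 and 10 differ by at most $\delta$. Each is at least $u^2$, and their sum is at least $2u(1-u)\ge u$. Condition on which pairs are discarded. The outputs are then independent, so the parity of $k$ of them is within
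\begin{equation}\label{eq:coin}
\tfrac12\min\{(\delta/u)^k,\ (1-2u^2)^k\}
\end{equation}
of $U_1$. It needs at most $k/(2u(1-u))$ pairs on average. Hence $\rho_1(N,\delta)\le\delta^{(u(1-u)+o(1))N}$ as $N\to\infty$ and $\delta\to0$.
\end{Example}

\subsection{Flat functions}

We identify a function $f:B^n\to\mathbf R$ with its multi-affine extension. Thus $f(r_1,\dots,r_n)$ is the mean of $f$ on independent bits with biases $r_1,\dots,r_n$.

\begin{Definition}
The function $f$ is \emph{$k$-flat at} $s\in(0,1)$ if $f$ and all its partial derivatives of order less than $k$ vanish at $(s,\dots,s)$.
\end{Definition}

The derivative at $(s,\dots,s)$ in the variables of a set $S$ is the mean, at bias $s$, of $f(x)\prod_{i\in S}\frac{x_i-s}{s(1-s)}$. So $f$ is $k$-flat at $s$ if and only if it is orthogonal, at bias $s$, to every polynomial of degree less than $k$.

\begin{Fact}\label{fact:taylor}
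Let $|f|\le2$ on $B^n$, and let $f$ be $k$-flat at every $s\in[a,b]$. If $f$ is applied to $n$ fixed positions among $L$ consecutive positions of a $\delta$-source, then $|\E f|\le2(L^2\delta)^k$.
\end{Fact}
\begin{proof}
Let $s$ be the bias at the first of the $L$ positions. The vector of the $n$ biases is within $L^2\delta/2$ of $(s,\dots,s)$ in the $\ell^1$ norm. Every partial derivative of order $k$ is bounded by $2\cdot2^k$ on $[0,1]^n$. Apply Taylor's theorem.
\end{proof}

\section{The lower bound}

In this section we show that halting on even one string forces an error. The key is a bound for polynomials in Bernstein form whose first coefficient is as large as any other.

\begin{Lemma}\label{lem:touch}
Let $G(t)=\sum_{j=0}^dc_j\binom djt^j(1-t)^{d-j}$, where $|c_j|\le1$ for all $j$ and $|c_0|=1$. Then, for $0<\lambda\le1$,
\[
\max_{a\le t\le a+\lambda}|G(t)|\ge8^{-d}(\lambda/2)^{2ad}.
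\]
\end{Lemma}
\begin{proof}
For complex $\zeta$ put $V_1=\sqrt a+\zeta\sqrt{1-a}$ and $V_0=\sqrt{1-a}-\zeta\sqrt a$, and let
\[
H(\zeta)=\sum_{j=0}^dc_j\binom djV_1^{2j}V_0^{2(d-j)}.
\]
Since $|V_0|^2+|V_1|^2=1+|\zeta|^2$, we have $|H(\zeta)|\le(1+|\zeta|^2)^d$. Equality holds where $V_1=0$, that is, at $\zeta=-R$ with $R=\sqrt{a/(1-a)}$.

By Hadamard's three-circles theorem, the function $x\mapsto\log\max_{|\zeta|=e^x}|H(\zeta)|$ is convex. It lies below $d\log(1+e^{2x})$ and touches it at $x=\log R$, where the latter has slope $2ad$. It therefore lies above the tangent line at this point. So
\begin{equation}\label{eq:touch}
\max_{|\zeta|=\lambda/2}|H(\zeta)|\ge(1+R^2)^d\left(\frac{\lambda}{2R}\right)^{2ad}\ge(\lambda/2)^{2ad},
\end{equation}
where we used $(1+R^2)R^{-2a}=a^{-a}(1-a)^{a-1}\ge1$.

On the other hand $V_0^2+V_1^2=1+\zeta^2$, so $H(\zeta)=(1+\zeta^2)^dG(t)$ with $t=V_1^2/(1+\zeta^2)$. For $|\zeta|=\lambda/2$ we have
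\[
|t-a|=\frac{|2\sqrt{a(1-a)}\,\zeta+(1-2a)\zeta^2|}{|1+\zeta^2|}\le\frac{|\zeta|}{1-|\zeta|}\le\lambda .
\]
By \eqref{eq:bern}, $|H(\zeta)|\le(5/4)^d\,6^d\max_{[a,a+\lambda]}|G|$. Together with \eqref{eq:touch} this proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:lower}
Let $w$ be a halting string of an $m$-bit procedure $A$. For every $\delta>0$ and every integer $h\ge0$ with $(h+1)\delta\le b-a$,
\[
2\rho_A(\delta)\ \ge\ 128^{-|w|}\,\delta^{\#_1(w)+h}\,\bigl((h+1)\delta\bigr)^{2a\,\#_0(w)} .
\]
The same holds with $\#_0$ and $\#_1$ exchanged and $a$ replaced by $1-b$ in the exponent.
\end{Theorem}
\begin{proof}
Put $n=|w|$ and write the first output bit as $\pm1$. For $x\in B^n$ let $f(x)$ be its mean on the constant source $a$, given that the input begins with $x$. Then $|f|\le1$ and $|f(w)|=1$. For every $\delta$-source with $r_i=a$ for all $i>n$ we have $|f(r_1,\dots,r_n)|\le2\rho_A(\delta)$.

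Let $S$ be the set of positions $i\le n$ with $w_i=1$ or $i>n-h$. Put $\lambda=(h+1)\delta/2$. For $t\in[a,a+\lambda]$ consider the biases
\[
r_i=a+(t-a)\min\left\{1,\frac{n+1-i}{h+1}\right\}+\varepsilon_i\quad(i\le n),\qquad r_i=a\quad(i>n),
\]
where $\varepsilon_i\in\{0,\delta/2\}$ is arbitrary for $i\in S$, and $\varepsilon_i=0$ otherwise. They lie in $[a,a+\lambda+\delta/2]\subseteq[a,b]$, and consecutive ones differ by at most $\delta$. So they define a $\delta$-source. Note that $r_i=t$ at all positions $i\le n$ outside $S$.

An affine function bounded by $K$ at two points of $[0,1]$ at distance $\delta/2$ is bounded by $4K/\delta$ on $[0,1]$. We use this in each coordinate of $S$. Let $G(t)$ be the value of $f$ at the point with coordinates $w_i$ on $S$ and $t$ elsewhere. Then
\[
|G(t)|\le2\rho_A(\delta)\,(4/\delta)^{|S|}\qquad(a\le t\le a+\lambda).
\]
The polynomial $G$ has the form required in Lemma~\ref{lem:touch}, with $d=n-|S|$: each $c_j$ is an average of values of $f$ on $B^n$, and $c_0=f(w)$. Hence
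\[
2\rho_A(\delta)\ge(\delta/4)^{|S|}\,8^{-d}\bigl((h+1)\delta/4\bigr)^{2ad}.
\]
The first claim follows from $|S|\le\#_1(w)+h$, $d\le\#_0(w)$ and $4^{2a}\le16$. For the second, complement all input bits.
\end{proof}

\begin{Corollary}\label{cor:order}
Every halting string $w$ of a procedure of order $k$ satisfies
\[
\#_1(w)+2a\,\#_0(w)\ge k\qquad\text{and}\qquad\#_0(w)+2(1-b)\,\#_1(w)\ge k .
\]
Consequently $\E T\ge k/\kappa(p)$ on the constant source $p$.
\end{Corollary}
\begin{proof}
Take $h=0$ and let $\delta\to0$. If $\E T$ is finite, then by Wald's identity the halting string has on average $p\,\E T$ ones and $(1-p)\E T$ zeros.
\end{proof}

\noindent{\bf Comment.} The procedure of Example~\ref{ex:vn} has order $k$ for every interval $[a,b]$. Letting $a\to0$ and $b\to1$ shows that any procedure with this property must see $k$ zeros and $k$ ones before it halts. To halt earlier one has to use a bound on the range of the bias.

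\begin{Corollary}\label{cor:lower}
As $\delta\to0$, uniformly in $N\ge1$ and $m\ge1$,
\[
\rho_m(N,\delta)\ge\delta^{(u+2u(1-u)(1-\theta)+o(1))N}.
\]
\end{Corollary}
\begin{proof}
By symmetry assume $u=a$. Put $\Lambda=\log(1/\delta)$ and
$h=\floor{\min\{N/\Lambda,\ (b-a)/(2\delta)\}}$.
For small $\delta$ we have $(h+1)\delta\le b-a$. Moreover $h\Lambda\le N$ and $-\log((h+1)\delta)\le(1-\theta+o(1))\Lambda$.

Take logarithms in Theorem~\ref{thm:lower} and average over the halting string on the constant source $a$. If $\E T\le N$, Wald's identity gives
\[
-\log(2\rho_A(\delta))\le N\bigl(1+\log128+u\Lambda+2u(1-u)(1-\theta+o(1))\Lambda\bigr).\qedhere
\]
\end{proof}

\section{The case of long runs}

We now match Corollary~\ref{cor:lower} when $\theta\to1$. Von Neumann's pairs are replaced by long blocks, few of which are discarded.

We combine the pigeonhole argument familiar from the Prouhet--Tarry--Escott problem with the sunflower lemma. A \emph{sunflower with $q$ petals} is a family of $q$ distinct sets whose pairwise intersections all coincide. Building on~\cite{ALWZ}, Bell, Chueluecha and Warnke~\cite[Theorem~1]{BCW} proved that there is an absolute constant $C_0$ such that, for $q,\ell\ge2$, every family of at least $(C_0q\log\ell)^\ell$ distinct $\ell$-element sets contains a sunflower with $q$ petals.

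\begin{Lemma}\label{lem:block}
Fix $0<\eta<u$ and an integer $v\ge1$. For all large $L$, with $k=\floor{(u-\eta)L}$, there is a partial map $\varphi:B^L\to B^v$ with the following properties.
\begin{enumerate}
\item[(a)] For every non-zero $\alpha\in B^v$, the function equal to $(-1)^{\alpha\cdot\varphi(x)}$ where $\varphi$ is defined, and to $0$ elsewhere, is $k$-flat at every $s\in(0,1)$.
\item[(b)] On every constant source, $\varphi$ is undefined with probability at most $\eta/2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
There are $R=\sum_{i<k}\binom Li$ multilinear monomials of degree less than $k$. The \emph{profile} of a set of strings lists the sum of each of these monomials over the set. Put $\ell=2LR$. Sets of $\ell$ strings have at most $(\ell+1)^R\le2^\ell$ different profiles.

Fix $j$ with $\min(j,L-j)\ge(u-\eta/2)L$, and consider the strings with exactly $j$ ones. Suppose that at least $M=2^{v+1}C_0\,\ell\log\ell$ of them are still unlabelled. They form at least $(M/\ell)^\ell$ sets of size $\ell$, so some profile is shared by at least $(C_02^v\log\ell)^\ell$ of these sets. Choose among them a sunflower with $2^v$ petals and remove the common intersection. This leaves $2^v$ disjoint non-empty sets with equal profiles. Label them with the $2^v$ elements of $B^v$, and repeat until fewer than $M$ strings remain. Doing this for each such $j$ defines $\varphi$.

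Strings with the same number of ones are equally likely at every bias $s$. So the contributions of the $2^v$ sets of one step cancel against each monomial of degree less than $k$. This gives (a).

Let $\mathcal H$ be the binary entropy function, in bits. We have $M\le L^{O(1)}2^{L\mathcal H(u-\eta)}$, whereas $\binom Lj\ge2^{L\mathcal H(u-\eta/2)}/(L+1)$. So for each $j$ considered the unlabelled fraction is exponentially small. By Hoeffding's inequality the other values of $j$ have exponentially small probability. This gives (b).
\end{proof}

\begin{Theorem}\label{thm:long}
Let $\delta\to0$, $N\to\infty$ and $1\le m=o(N)$. Then $\rho_m(N,\delta)\le\delta^{(u+o(1))N}$. If in addition $N\ge\delta^{-1+o(1)}$, then
\[
\rho_m(N,\delta)=\delta^{(u+o(1))N}.
\]
\end{Theorem}
\begin{proof}
In view of Corollary~\ref{cor:lower} it suffices to prove the upper bound. Fix $0<\eta<u$, put $v=\ceil{2/\eta}$, and fix $L$, $k$ and $\varphi$ as in Lemma~\ref{lem:block}. Cut the input into blocks of length $L$ and discard those on which $\varphi$ is undefined. The distribution of a block is within $L^2\delta$ of that of a block of a constant source. So for small $\delta$ each block is discarded with probability at most $\eta<1/2$.

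Read blocks until $t=\floor{(1-\eta)N/L}$ labels $z_1,\dots,z_t$ have been obtained. Then $\E T\le N$. Given which blocks are discarded, the labels are independent. By Fact~\ref{fact:taylor}, the conditional mean of $(-1)^{\alpha\cdot z_i}$ has modulus at most $4(L^2\delta)^k$ for each $\alpha\ne0$.

The output is $M_1z_1+\dots+M_tz_t$ modulo 2, where the $M_i$ are binary $m\times v$ matrices. We choose them so that each non-zero row vector $y\in B^m$ has $yM_i\ne0$ for at least $(1-\eta)t$ indices $i$. Random matrices fail for a given $y$ with probability at most $2^t2^{-v\eta t}\le2^{-t}$. Eventually $m\le t$, so suitable matrices exist.

For small $\delta$, every non-trivial character of the output now has mean of modulus at most $(4(L^2\delta)^k)^{(1-\eta)t}$. By Fourier inversion the error is at most
\[
2^m\bigl(4(L^2\delta)^k\bigr)^{(1-\eta)t}=\delta^{((1-\eta)^2k/L+o(1))N}.
\]
Finally, $(1-\eta)^2k/L$ is arbitrarily close to $u$ when $\eta$ is small and $L$ is large.
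\end{proof}

\section{The case of short runs}

In this section we show that Corollary~\ref{cor:order} is asymptotically sharp. A short run has one advantage over a long one: the bits that follow it still have almost the same bias, and can be used to correct it.

Fix $0<\eta<u/10$ and put
\[
I=[a-\eta/2,\ b+\eta/2],\qquad I_0=[a-\eta/4,\ b+\eta/4].
\]
Constants, and the meaning of ``large'', depend only on $a$, $b$ and $\eta$. In particular they do not depend on the parameter $p\in[a,b]$, which will later be an estimate of the bias.

We identify $g:\{0,\dots,n\}\to\mathbf R$ with the function $x\mapsto g(\#_1(x))$ on $B^n$. By symmetrisation, $g$ is $k$-flat at $s$ if and only if
\begin{equation}\label{eq:flat}
\sum_{j=0}^ng(j)P(j)\binom njs^j(1-s)^{n-j}=0\qquad\text{whenever }\deg P<k .
\end{equation}
The next fact can be read off from this condition.

\begin{Fact}\label{fact:flat}
(a) If $g$ is $(k+\ell)$-flat at $s$ and $Q$ is a polynomial of degree at most $\ell$, then $gQ$ is $k$-flat at $s$.

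(b) Let $s,s_0\in(0,1)$ and $\tau=\frac{s(1-s_0)}{s_0(1-s)}$. Then $g$ is $k$-flat at $s$ if and only if $j\mapsto\tau^jg(j)$ is $k$-flat at $s_0$.
\end{Fact}

\subsection{Correcting parity for a known bias}

Our first aim is a flat function, bounded by 1, which equals parity on strings with about $pn$ ones. We start with a consequence of the Schwarz lemma.

\begin{Lemma}\label{lem:schwarz}
Let $0<s\le1/2$, $\eta\le p\le1$ and $\sigma=\eta\,3^{-1/\eta}/25$. Let $H$ be a polynomial of degree at most $n$ with $|H|\le1$ on the unit disc. Suppose that $z_0=(1-s)/s$ is a zero of $H$ of multiplicity $\mu\ge((1-2s)(1-p)+\eta)n$. Then
\[
|H(z)|\le|z|^{(p-\eta/2)n}\qquad\text{whenever } |z|\ge1\text{ and }|z-1|\le\sigma .
\]
\end{Lemma}
\begin{proof}
By the maximum principle, $|H(z)|\le|z|^n$ for $|z|\ge1$. Put $d=1-2s$.

Suppose first that $d\ge8\sigma/\eta$, so that $z_0>1$. The Schwarz lemma for $z^{-n}H(z)$ outside the unit disc gives $|H(z)|\le|z|^n|\Gamma(z)|^\mu$, where
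\[
\Gamma(z)=\frac{sz-(1-s)}{(1-s)z-s},\qquad 1-|\Gamma(z)|^2=\frac{d\,(|z|^2-1)}{|(1-s)z-s|^2}.
\]
For the points $z$ in question, $|(1-s)z-s|\le d+\sigma$. Therefore
\[
-\log|\Gamma(z)|\ge\frac{1-|\Gamma(z)|^2}2\ge\frac{d\log|z|}{(d+\sigma)^2}\ge\frac{1-\eta/4}{d}\log|z| .
\]
Since $\mu\ge d(1-p+\eta)n$ and $1-(1-p+\eta)(1-\eta/4)\le p-\eta/2$, the claim follows.

Suppose now that $d<8\sigma/\eta$. Then $s>1/3$ and $1\le z_0\le1+3d\le2$, so $|H|\le3^n$ on the disc of radius 1 about $z_0$. Also $|z-z_0|\le\sigma+3d\le3^{-1/\eta}$ and $\mu\ge\eta n$. The Schwarz lemma on this disc gives $|H(z)|\le3^n|z-z_0|^\mu\le1$.
\end{proof}

For $p\in[a,b]$ put $j_0=\floor{pn}$ and $q=\floor{\eta n/8}$. Let $Z+q$ be the number of heads in $2q$ fair tosses, and define a smoothly truncated parity by
\[
X(j)=(-1)^j\,\Prob(|j-j_0-Z|\le2q)\qquad(0\le j\le n).
\]
Thus $|X|\le1$, and $X(j)=(-1)^j$ when $|j-j_0|\le q$.

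\begin{Lemma}\label{lem:approx}
There is a constant $c>0$ such that the following holds for all large $n$, with $K=\floor{(\kappa(p)-2\eta)n}$. For every $s\in I$ there is a function $g$ which is $K$-flat at $s$ and satisfies $\max_j|g(j)-X(j)|\le e^{-4cn}$.
\end{Lemma}
\begin{proof}
By \eqref{eq:flat} and the duality of $\ell^\infty$ and $\ell^1$, the distance from $X$ to the $K$-flat functions is the maximum of $\sum_jX(j)\nu(j)$ over all
\[
\nu(j)=P(j)\binom njs^j(1-s)^{n-j}\qquad\text{with }\deg P<K\text{ and }\sum_j|\nu(j)|\le1 .
\]
Fix such a $\nu$ and suppose that $s\le1/2$. The polynomial
\[
H(z)=\sum_j\nu(j)(-z)^j=P\Bigl(z\frac{d}{dz}\Bigr)(1-s-sz)^n
\]
is bounded by 1 on the unit disc and vanishes to order at least $n-K$ at $(1-s)/s$. As $s\ge a-\eta/2$, we have $K\le(p+2s(1-p)-\eta)n$. So Lemma~\ref{lem:schwarz} applies.

Writing $[z^i]$ for the coefficient of $z^i$, we have
\[
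\sum_jX(j)\nu(j)=\sum_{|i-j_0|\le2q}[z^i]\ H(z)\left(\frac{(1+z)^2}{4z}\right)^{q}.
\]
There are at most $n$ indices $i$, and each satisfies $i\ge(p-\eta/4)n-1\ge0$. We use Cauchy's estimate on the circle $|z|=e^y$, where $y=\eta\sigma^2/1000$. With $\phi=\arg z\in[-\pi,\pi]$,
\[
\frac{|1+z|^2}{4|z|}=1+\sinh^2\frac y2-\sin^2\frac\phi2\le e^{y^2-\phi^2/\pi^2}.
\]
Let $\Xi=|z|^{-i}|H(z)|\,(|1+z|^2/(4|z|))^q$. If $|\phi|\le\sigma/2$, then $|z-1|\le\sigma$, and Lemma~\ref{lem:schwarz} gives
\[
\Xi\le\exp(y-y\eta n/4+qy^2)\le\exp(1-y\eta n/8).
\]
If $|\phi|>\sigma/2$, then $|H(z)|\le|z|^n$ gives, for large $n$,
\[
\Xi\le\exp\bigl(yn+qy^2-q\sigma^2/(4\pi^2)\bigr)\le\exp(-yn).
\]
Both bounds are exponentially small in $n$, as required.

If $s>1/2$, replace $j$, $j_0$, $s$, $p$ by $n-j$, $n-j_0$, $1-s$, $1-p$, and use the second term in the definition of $\kappa$.
\end{proof}

A procedure can halt only where its conditional mean is exactly $\pm1$. We therefore need exact agreement with parity on a window, and some room to spare outside it.

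For a constant $0<\xi<\eta/10$ put $\ell=2\ceil{\xi n}$ and $\gamma=\ell!/n^\ell\ge(\ell/(en))^\ell$. Fix $\xi$ so small that $2^{\ell+2}/\gamma\le e^{cn}$ for all large $n$. Define
\[
J=\{j_0-\ell/2+1,\dots,j_0+\ell/2\},\qquad W(j)=n^{-\ell}\prod_{i\in J}(j-i),\qquad Y=X\cdot(1-W).
\]
Since $\ell$ is even, $\gamma\le W(j)\le1$ for $j\in\{0,\dots,n\}\setminus J$. Hence
\begin{equation}\label{eq:Y}
Y(j)=(-1)^j\quad(j\in J),\qquad|Y(j)|\le1-e^{-cn}\quad(j\notin J).
\end{equation}
From now on $k$ is large and
\begin{equation}\label{eq:n}
n=\ceil{\frac{k}{\kappa(p)-3\eta}},\qquad\text{so that}\quad k\le n\le2k/u .
\end{equation}

\begin{Lemma}\label{lem:exact}
For every $s\in I$ there is a function $\psi$ such that $\psi=0$ on $J$, $|\psi|\le e^{-3cn}$, and $Y+\psi$ is $k$-flat at $s$.
\end{Lemma}
\begin{proof}
Take $g$ from Lemma~\ref{lem:approx}. Let $Q$ be the polynomial of degree less than $\ell$ that agrees with $X/g-1$ on $J$. These values have modulus at most $2e^{-4cn}$, so Lagrange's formula gives
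\[
|Q(j)|\le2e^{-4cn}\,\frac{(2n)^{\ell-1}}{(\ell-1)!}\le2^\ell e^{-4cn}/\gamma\qquad(0\le j\le n).
\]
As $K-\ell\ge k$, the function $g\cdot(1-W+Q)$ is $k$-flat at $s$ by Fact~\ref{fact:flat}(a). It equals $Y$ on $J$. Its difference from $Y$ is $\psi=(g-X)(1-W)+gQ$, and $|\psi|\le2^{\ell+2}e^{-4cn}/\gamma\le e^{-3cn}$.
\end{proof}

\subsection{Correcting parity for an unknown bias}

The function $Y$ does not depend on $s$, but the correction $\psi$ does. We first make this dependence polynomial, and then replace $s$ by further bits of the source. Put $\varepsilon=e^{-2cn}$.

\begin{Lemma}\label{lem:poly}
There is an integer constant $C_1$ with the following property. For an integer $t\ge1$ put
\[
D=C_1nt,\qquad\omega_i(s)=\binom Dis^i(1-s)^{D-i},\qquad\Theta_t(s)=\sum_{i/D\in I_0}\omega_i(s).
\]
Then there are polynomials $\Phi_{t,0},\dots,\Phi_{t,n}$ of degree at most $D$ such that:
\begin{enumerate}
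\item[(a)] $\Phi_{t,j}=0$ for $j\in J$;
\item[(b)] $|\Phi_{t,j}|\le\varepsilon\Theta_t+\varepsilon/t^2$ on $[0,1]$;
\item[(c)] for every $s\in(0,1)$, the function $j\mapsto\Theta_t(s)Y(j)+\Phi_{t,j}(s)$ is $k$-flat at $s$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix $s_0\in I_0$. Let $\mathcal V$ be the space of those $g\in\mathbf R^{n+1}$ which can be made $k$-flat at $s_0$ by adding a vector that vanishes on $J$. Let $\Pi g$ be the shortest such vector in the Euclidean norm. The map $\Pi$ is linear on $\mathcal V$.

With $\tau$ as in Fact~\ref{fact:flat}(b), put $Y_\tau(j)=\tau^jY(j)$. By that fact and Lemma~\ref{lem:exact}, $Y_\tau\in\mathcal V$ whenever $s\in I$. Since $Y_\tau$ is a polynomial in $\tau$, it lies in $\mathcal V$ for all $\tau$. Define
\[
\psi_j(s;s_0)=\tau^{-j}(\Pi Y_\tau)(j).
\]
This vanishes for $j\in J$, and $j\mapsto Y(j)+\psi_j(s;s_0)$ is $k$-flat at $s$ for every $s\in(0,1)$. It is a linear combination of $\tau^{-n},\dots,\tau^n$, so $(s(1-s))^n\psi_j(s;s_0)$ is a polynomial in $s$ of degree at most $2n$.

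Choose a constant $0<\sigma_1\le\eta/4$ such that $|s-s_0|\le\sigma_1$ implies $|\log\tau|\le c/2$, for all $s_0\in I_0$. Such an $s$ lies in $I$. Lemma~\ref{lem:exact} and the minimality of $\Pi Y_\tau$ then give
\[
|\psi_j(s;s_0)|\le\sqrt{n+1}\,e^{n|\log\tau|}e^{-3cn}\le\varepsilon\qquad(|s-s_0|\le\sigma_1).
\]
By \eqref{eq:bern} it follows that $(s(1-s))^n|\psi_j(s;s_0)|\le(2/\sigma_1)^{2n}$ for all $s\in(0,1)$.

Now take $C_1\ge4/u$ and put
\[
\Phi_{t,j}(s)=\sum_{i/D\in I_0}\omega_i(s)\,\psi_j(s;i/D).
\]
As $I_0\subseteq[u/2,1-u/2]$, each $\omega_i$ in the sum is divisible by $(s(1-s))^n$. So $\Phi_{t,j}$ is a polynomial of degree at most $D$, and (a) and (c) hold.

By continuity it suffices to prove (b) for $s\in(0,1)$. The terms with $|s-i/D|\le\sigma_1$ contribute at most $\varepsilon\Theta_t(s)$. For any other term let $\mathcal K$ be the relative entropy of a bit of bias $i/D$ with respect to a bit of bias $s$. Then
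\[
\omega_i(s)\le e^{-D\mathcal K},\qquad\mathcal K\ge\frac u2\log\frac1{s(1-s)}-\log2,\qquad\mathcal K\ge2\sigma_1^2,
\]
the last by Pinsker's inequality. The middle inequality and $D\ge4n/u$ give $(s(1-s))^{-n}\le4^{n/u}e^{D\mathcal K/2}$. So these terms contribute at most
\[
(D+1)\,(2/\sigma_1)^{2n}\,4^{n/u}\,e^{-D\sigma_1^2}.
\]
If $C_1$ is large enough, this is at most $\varepsilon/t^2$ for all $t\ge1$.
\end{proof}

Let $P$ be a polynomial of degree at most $D$, and let $M\ge D$. The \emph{polar form} of $P$ (see~\cite{Ra}) is the unique symmetric multi-affine function $\widehat P$ of $M$ variables with $\widehat P(s,\dots,s)=P(s)$. If $\mathsf e_i$ denotes the $i$th elementary symmetric polynomial, then for every $s_0$
\begin{equation}\label{eq:polar}
\widehat P(y)=\sum_{i=0}^D\frac{P^{(i)}(s_0)}{i!}\,\binom Mi^{-1}\mathsf e_i(y_1-s_0,\dots,y_M-s_0).
\end{equation}

\begin{Fact}\label{fact:polar}
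Let $D\ge50$ and $M=D^{10}$. For $y\in B^M$ put $\bar y=\#_1(y)/M$. Then
\[
|\widehat P(y)-P(\bar y)|\le D^{-2}\max_{[0,1]}|P| .
\]
\end{Fact}
\begin{proof}
Assume $\max_{[0,1]}|P|=1$ and take $s_0=\bar y$ in \eqref{eq:polar}. Markov's inequality gives $|P^{(i)}(\bar y)|\le(2D^2)^i$.

The numbers $y_l-\bar y$ sum to zero, and $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. So $\prod_l|1+(y_l-\bar y)z|\le e^{M|z|^2/2}$. For $i\ge1$, Cauchy's estimate on $|z|^2=i/M$ gives $|\mathsf e_i|\le(eM/i)^{i/2}$. Since $\binom Mi\ge(M/i)^i$, the terms with $i\ge1$ sum in modulus to at most
\[
\exp\bigl(2D^2\sqrt{eD/M}\bigr)-1\le D^{-2}.\qedhere
\]
\end{proof}

We take the polar forms of $\Theta_t$ and $\Phi_{t,j}$ in $M_t=(C_1nt)^{10}$ variables. For $x\in B^n$ and $y\in B^{M_t}$ put
\[
F_t(x,y)=\widehat\Theta_t(y)\,Y(j)+\widehat\Phi_{t,j}(y),\qquad\text{where } j=\#_1(x).
\]

\begin{Proposition}\label{prop:F}
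For every $t\ge1$ the following hold.
\begin{enumerate}
\item[(a)] On $B^{M_t}$ we have $0\le\widehat\Theta_t\le1$. The mean of $\widehat\Theta_t$ is at least $1/2$ on any independent bits with biases in $[a,b]$.
\item[(b)] On $B^{M_t}$ we have $|\widehat\Phi_{t,j}|\le\varepsilon\widehat\Theta_t+4\varepsilon/t^2$, and $\widehat\Phi_{t,j}=0$ for $j\in J$.
\item[(c)] As a function of $n+M_t$ bits, $F_t$ is bounded by $2$ and is $k$-flat at every point of $(0,1)$.
\end{enumerate}
\end{Proposition}
\begin{proof}
By uniqueness of the polar form, $\widehat\Theta_t(y)$ is the probability that the fraction of ones in a random set of $D$ positions of $y$ lies in $I_0$. So (a) follows from Hoeffding's inequality. Part (b) follows from Lemma~\ref{lem:poly} and Fact~\ref{fact:polar}, since $|\Theta_t|\le1$ and $|\Phi_{t,j}|\le2\varepsilon$ on $[0,1]$, and $D\ge t$. In particular $|F_t|\le1+5\varepsilon\le2$.

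To prove flatness, let $F(r,s)$ be the multi-affine extension, in $r=(r_1,\dots,r_n)$, of the function in Lemma~\ref{lem:poly}(c). That statement says that
\[
F(r,s)=\sum_{|S|\ge k}c_S(s)\prod_{i\in S}(r_i-s)
\]
for some polynomials $c_S$. Fix $s_0$ and substitute $r_i-s=(r_i-s_0)-(s-s_0)$. We see that $F$, written in the variables $r_i-s_0$ and $s-s_0$, has no monomial of total degree less than $k$. By \eqref{eq:polar}, $F_t$ is obtained by replacing each power $(s-s_0)^i$ with a homogeneous polynomial of degree $i$ in the variables $y_l-s_0$. So $F_t$ is $k$-flat at $s_0$.
\end{proof}

\subsection{The normalisation procedure}

It remains to turn the functions $F_t$ into a procedure. We write its output as $\pm1$.

\begin{Proposition}\label{prop:proc}
Let $k$ be large, $p\in[a,b]$, and $n$ as in \eqref{eq:n}. There is a one-bit procedure with error at most $(k^{50}\delta)^k$ for every $\delta\ge0$, which first reads a string $x$ of $n$ bits and halts at once if $\#_1(x)\in J$. Given any other $x$, it reads $O(k^{11})$ further bits on average, for all biases in $[a,b]$.
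\end{Proposition}
\begin{proof}
Cut the input after $x$ into pairs, and assign them alternately to a \emph{data track} and a \emph{coin track}. Cut the data track into batches $y^1,y^2,\dots$ of lengths $M_1,M_2,\dots$. All these positions are fixed in advance. For a constant $C_2$, the strings $x$ and $y^t$ lie within the first $L_t=(C_2kt)^{11}$ positions.

By Proposition~\ref{prop:F}(b) we can write
\[
\widehat\Phi_{t,j}=\widehat\Theta_tG_{t,j}+H_{t,j},\qquad|G_{t,j}|\le\varepsilon,\qquad|H_{t,j}|\le4\varepsilon/t^2,
\]
where $G_{t,j}$ and $H_{t,j}$ are functions on $B^{M_t}$ that vanish when $j\in J$.

\medskip
\noindent\emph{The procedure with fair coins.} Suppose for the moment that independent fair coins are available. A choice with probability $\alpha$ is made by comparing coins with the binary digits of $\alpha$ until they first differ. This takes two coins on average.

Let $j=\#_1(x)$. In round $t=1,2,\dots$ read $y^t$, and make this the last round with probability $\widehat\Theta_t(y^t)$. If $t_*$ is the last round, output a random sign with mean
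\[
V=Y(j)+G_{t_*,j}(y^{t_*})+\sum_{t\le t_*}H_{t,j}(y^t).
\]
For $j\notin J$ this is possible, since \eqref{eq:Y} gives $|V|\le1-e^{-cn}+8\varepsilon\le1$. For $j\in J$ we have $V=(-1)^j$ whatever happens in the rounds, so we output this value without carrying them out. In the analysis we imagine that they are carried out for every $x$.

The event $t_*\ge t$ is independent of $(x,y^t)$. By Proposition~\ref{prop:F}(a) its probability is at most $2^{1-t}$. Therefore
\begin{align*}
\E V&=\sum_{t\ge1}\E\Bigl[\mathbf 1_{t_*=t}\bigl(Y(j)+G_{t,j}(y^t)\bigr)+\mathbf 1_{t_*\ge t}\,H_{t,j}(y^t)\Bigr]\\
&=\sum_{t\ge1}\Prob(t_*\ge t)\ \E F_t(x,y^t).
\end{align*}
We have $\sum_t2^{-t}t^{22k}\le(C_3k)^{22k}$ for a constant $C_3$. So Proposition~\ref{prop:F}(c) and Fact~\ref{fact:taylor} give, for large $k$,
\[
|\E V|\le\sum_{t\ge1}2^{2-t}(C_2kt)^{22k}\delta^k\le(k^{45}\delta)^k .
\]

\medskip
\noindent\emph{Removing the fair coins.} Replace each coin by the parity of the next $k$ von Neumann outputs of the coin track. Condition on which pairs of that track are discarded. The new coins are then independent of each other, of $x$ and of the batches, and each is within \eqref{eq:coin} of a fair coin.

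Couple each new coin with a fair one, independently. The run with fair coins uses at most $2(\E t_*+1)\le6$ coins on average, and whether it uses the $i$th coin is decided before that coin is seen. So the two runs differ with probability at most $3(\delta/u)^k$. The error is therefore at most
\[
\tfrac12(k^{45}\delta)^k+3(\delta/u)^k\le(k^{50}\delta)^k .
\]

\medskip
\noindent\emph{The cost.} The procedure reads up to the furthest position that it needs on either track. For any biases in $[a,b]$ and large $k$, the bound \eqref{eq:coin} is below $1/100$. So each random choice takes at most three coins on average, and its probability is off by at most $1/50$. Each round is thus the last with conditional probability at least $1/3$. Given the past, each coin takes $O(k)$ pairs on average. The expected number of further bits is at most $O(k)+\sum_t(2/3)^{t-1}L_t=O(k^{11})$.
\end{proof}

\begin{Theorem}\label{thm:short}
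For all large $k$ there is a one-bit procedure $A_k$, depending only on $a$, $b$ and $k$, such that
\[
\rho_{A_k}(\delta)\le(k^{50}\delta)^k\qquad\text{for all }\delta\ge0,
\]
and, uniformly over all $\delta$-sources with $\delta\le k^{-2}$,
\[
\E T\le(1+o(1))\,\frac{k}{\kappa(r_1)}\qquad(k\to\infty).
\]
In particular, the least average cost of a one-bit procedure of order $k$ on the constant source $p$ is $(1+o(1))k/\kappa(p)$, and the procedures $A_k$ attain this for all $p\in[a,b]$ simultaneously.
\end{Theorem}
\begin{proof}
Read $\ceil{\eta k}$ bits, and let $p$ be the point of $[a,b]$ closest to their fraction of ones. Run the procedure of Proposition~\ref{prop:proc}, with this $p$, on the remaining input. That input is a $\delta$-source independent of $p$, so the error bound is inherited.

Let $\delta\le k^{-2}$. The first $\ceil{\eta k}+n$ biases are then within $O(1/k)$ of $r_1$. By Hoeffding's inequality, except with probability $e^{-\Omega(k)}$, both $p$ and $\#_1(x)/n$ are within $\xi/4$ of $r_1$. In that case $\#_1(x)\in J$ and $n\le k/(\kappa(r_1)-4\eta)+1$. Hence
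\[
\E T\le\eta k+\frac{k}{\kappa(r_1)-4\eta}+2+e^{-\Omega(k)}\,O(k^{11}).
\]
For each $\eta$ this holds for all large $k$, so we may let $\eta$ tend to zero sufficiently slowly with $k$. The last statement follows from Corollary~\ref{cor:order}.
\end{proof}

\begin{Corollary}\label{cor:short}
If $\delta\to0$, $N\to\infty$ and $N=\delta^{-o(1)}$, then
\[
\rho_1(N,\delta)=\delta^{(3u-2u^2+o(1))N}.
\]
\end{Corollary}
\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. Eventually $\delta\le N^{-2}$. So by \eqref{eq:kappa} and Theorem~\ref{thm:short}, for some $k=(3u-2u^2-o(1))N$ the procedure $A_k$ has $\E T\le N$ on every $\delta$-source. Its error is at most $(k^{50}\delta)^k=\delta^{(1-o(1))k}$.
\end{proof}

\noindent{\bf Comment.} One might hope to carry this exponent over to long runs by taking the parity of many successive outputs of $A_k$. Theorem~\ref{thm:long} shows that this must fail. The argument of Example~\ref{ex:vn} breaks down because it needs each output to be nearly fair \emph{given its halting time}, which decides where the next run starts. In $A_k$ the error made on early halting is cancelled only by the rare late halts.

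\section{Conclusions}

We have compared von Neumann normalisation with every deterministic procedure for independent bits whose bias drifts slowly within $[a,b]$. As $N\to\infty$ and $\delta\to0$, the parity of von Neumann outputs reduces the error by a factor $\delta^{u(1-u)+o(1)}$ per input bit. The best possible factor is $\delta^{3u-2u^2+o(1)}$ for one bit from a short run, and $\delta^{u+o(1)}$ for up to $o(N)$ bits from a long run.

The two parameters of the model play different roles. The speed of the drift is the base of the optimal error, and the range of the bias determines the exponent.

For intermediate runs, Corollary~\ref{cor:lower} and Theorem~\ref{thm:long} place the exponent between $u$ and $u+2u(1-u)(1-\theta)$ whenever $m=o(N)$. We have not closed this gap.

\begin{OpenQ}
What is the optimal exponent for one bit when $N=\delta^{-\theta}$ with $0<\theta<1$? What is it for $m\ge2$ bits from a short run?
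\end{OpenQ}

\end{document}
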